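# A residual bootstrap for empirical processes of nonparametric regression residuals that needs no error density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrap theory for the empirical process of nonparametric regression residuals assumes a smooth error density. We show that this assumption matters: in an example with exponential errors, the confidence bands from the smooth and from the classical residual bootstrap have coverage tending to zero. We then remove the assumption by drawing all $n$ bootstrap errors from one window of about $n^{2/3}$ neighbouring pilot residuals. The resulting bootstrap distribution of the Kolmogorov–Smirnov statistic is consistent uniformly over error distributions, including discrete and singular ones, although the statistic may diverge. We assume a univariate covariate, twice continuously differentiable regression and scale functions, undersmoothed local linear estimators, and non-degenerate errors with bounded twelfth moment. In the heteroscedastic model the error law must stay away from the two-point laws. Two model tests are treated as applications.

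AMS Classification: 62G09, 62G08, 62G10

Keywords and Phrases: empirical distribution function, irregular errors, Kolmogorov–Smirnov statistic, resampling, uniform validity

## 1 Introduction

Many procedures in nonparametric regression are built on the empirical distribution function of residuals. Akritas and Van Keilegom (2001) proved weak convergence of the associated process. Müller, Schick and Wefelmeyer (2004, 2009) obtained expansions for Lipschitz and Hölder continuous error densities. The limit depends on the error distribution, so critical values are usually found by resampling.

Following work of Koul and Lahiri (1994) on linear models, Neumeyer (2009) proved that the smooth residual bootstrap is consistent. Neumeyer and Van Keilegom (2019) showed that the bootstrap errors need not have a density. The true errors must still have a smooth one, and to our knowledge this is so in every bootstrap result for this process. Uniform and exponential errors are thereby excluded, as is every law with an atom. Drees, Neumeyer and Selk (2019) study residual processes for irregular errors, but in boundary regression, with one-sided errors that behave like a power at the endpoint.

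The obstacle can be described as follows. With bandwidth $h$, the residuals follow the error distribution $F$ blurred at the scale $(nh)^{-1/2}$. If the density jumps, the effect of the blur is much larger than $n^{-1/2}$ and the residual process diverges. The bootstrap starts from a distribution that is already blurred, and so it underestimates this effect. We prove that in an example with exponential errors the coverage tends to zero, whatever the smoothing parameter.

Our main result is that a small change of the resampling scheme removes the need for any smoothness of $F$. All $n$ bootstrap errors are drawn from a single window of about $n^{2/3}$ neighbouring pilot residuals. In such a window the estimation error is almost constant, so it moves the errors without blurring them. The resampling distribution estimates $F$ no better than at the rate $n^{-1/3}$. Nevertheless, under the moment and non-degeneracy conditions of section 2, the bootstrap reproduces the residual process up to horizontal and vertical displacements of order $o(n^{-1/2})$ in the distribution functions. It estimates the law of the Kolmogorov–Smirnov statistic consistently, uniformly in $F$.

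There is no limit process to aim at, and the differentiability on which bootstrap consistency normally rests [see Dümbgen (1993)] is absent. The proof uses the oscillation of the regression estimator in its place. This oscillation yields an inequality of Cheeger type [compare Bobkov and Houdré (1997)]. The inequality shows that wherever the bootstrap makes a large vertical error, the residual distribution function is steep enough for a negligible horizontal shift to absorb it.

Several ingredients have precedents. The oversmoothed pilot goes back to Härdle and Marron (1991), and the quantile coupling to Bickel and Freedman (1981). Our use of a contiguous perturbation to rule out concentration follows an idea of Chatterjee (2019). Kleiner et al. (2014) and Sengupta, Volgushev and Shao (2016) draw $n$ values from a small subsample in order to save computing time. The local bootstrap of Shi (1991) uses a different neighbourhood for each observation, whereas we use the same one for all.

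Section 2 gives the model and shows that the process can diverge. Section 3 contains the bootstrap results and section 4 applies them to tests. Auxiliary results are collected in section 5 and the main proofs are in section 6.

## 2 The residual-based empirical process

We consider the homoscedastic and the heteroscedastic model,

$$Y_i=m(X_i)+\varepsilon_i,\tag{2.1}$$

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\tag{2.2}$$

for $i=1,\dots,n$. They are treated together: in model (2.1), $\sigma$ and all its estimators are set to one. Fix a constant $M$.

- **A.1** The design points are independent with a fixed density on $[0,1]$ that is bounded and bounded away from zero. The functions $m$ and $\sigma>0$ are twice continuously differentiable. These functions, their first two derivatives and $1/\sigma$ are bounded by $M$.
- **A.2** The errors are independent of each other and of the design, with distribution function $F$, $E\varepsilon_1=0$ and $E\varepsilon_1^{12}\le M$. In model (2.1), $E\varepsilon_1^2\ge1/M$. In model (2.2), $E\varepsilon_1^2=1$ and $E\varepsilon_1^4-(E\varepsilon_1^3)^2-1\ge1/M$.
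- **A.3** The kernel $K$ is an infinitely differentiable symmetric density with support $[-1,1]$.
- **A.4** The bandwidth $h=h_n$ satisfies $nh^4\to0$ and $nh^{3+\delta}\to\infty$ for some $\delta>0$.

The last expression in A.2 is the determinant of the covariance matrix of $(\varepsilon_1,\varepsilon_1^2)$. It vanishes only for two-point laws. Assumption A.4 is the bandwidth condition of Neumeyer (2009).

Unless $F$ is declared fixed, the symbols $o_p$, $O_p$ and "w.h.p." (with probability tending to one) are **uniform over all $(m,\sigma,F)$ satisfying A.1–2**. The supremum norm is $\|\cdot\|$. We number the observations so that $X_1\le\dots\le X_n$.

With $t_j=(X_j-x)/h$, the local linear weights are

$$w_j(x)=\frac{K(t_j)}{nh}(1,0)\Sigma(x)^{-1}(1,t_j)^T,\qquad \Sigma(x)=\frac1{nh}\sum_jK(t_j)(1,t_j)^T(1,t_j).$$

Put $\hat m=\sum_jw_jY_j$, $\hat\sigma^2=\sum_jw_jY_j^2-\hat m^2$ and $\hat\varepsilon_i=(Y_i-\hat m(X_i))/\hat\sigma(X_i)$. These and all later estimators are well defined w.h.p., and may be defined arbitrarily otherwise. Let $\hat F_n$ be the empirical distribution function of the $\hat\varepsilon_i$, and

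$$R_n=\sqrt n(\hat F_n-F),\qquad T_n=\|R_n\|,\qquad J_n(x)=P(T_n\le x\mid X_1,\dots,X_n).$$

We say that $F$ has a *corner* if at some point its one-sided derivatives exist, are finite and differ. A jump of the density gives a corner.

**Proposition 2.1** *Assume A.1–4 and fix $F$. If $F$ has an atom, then $T_n\ge c\sqrt n$ w.h.p. for some $c>0$. If $F$ has a corner, then $T_n\ge ch^{-1/2}$ w.h.p. for some $c>0$.*

Horizontal displacements are measured on a scale suited to the model. Let $y\oplus t=y+t$ in model (2.1) and $y\oplus t=\sinh(\operatorname{arsinh}y+t)$ in model (2.2), and let $y\ominus t=y\oplus(-t)$. Some statements use the additional condition

$$F(y\oplus t)-F(y)\le Mt\qquad\text{for all }y\text{ and all }t>0.\tag{2.3}$$

It says that $F$ has a density $f$ with $f\le M$, or with $\sqrt{1+y^2}f(y)\le M$, respectively. The density need not be continuous.

## 3 Window residual bootstrap

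Let $\check m$, $\check\sigma$ and $\check\varepsilon_i$ be the estimators and residuals computed with the pilot bandwidth $g=(\log n/n)^{1/5}$. A bootstrap sample is generated as follows.

1. Choose a set $W$ of $N$ consecutive indices, independently of the errors. It may be fixed, or drawn afresh for each bootstrap sample.
2. Centre the residuals $\check\varepsilon_i$, $i\in W$, and in model (2.2) scale them to empirical variance one. Call the results $\tilde\varepsilon_i$ and their empirical distribution function $\tilde F_n$.
3. Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from $\tilde F_n$ and put $Y_i^*=\check m(X_i)+\check\sigma(X_i)\varepsilon_i^*$.

From the pairs $(X_i,Y_i^*)$ compute the residual distribution function $\hat F_n^*$, with bandwidth $h$. Let

$$R_n^*=\sqrt n(\hat F_n^*-\tilde F_n),\qquad T_n^*=\|R_n^*\|.$$

Let $J_n^*$ be the distribution function of $T_n^*$ given the data, and $c^*_{n,\alpha}$ its $\alpha$-quantile, $0<\alpha<1$.

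- **A.5** The window size satisfies $\liminf N/n^{2/3}>0$ and $Ng=o(\sqrt n)$. An example is $N=\lceil n^{2/3}\rceil$.

Since $R_n$ need not converge, we compare $R_n^*$ with a copy of $R_n$. Write $\varepsilon_i^*=\tilde F_n^{-1}(U_i)$, where the $U_i$ are independent uniform variables, independent of the data and of $W$. Put

$$\varepsilon_i^\dagger=F^{-1}(U_i),\qquad Y_i^\dagger=m(X_i)+\sigma(X_i)\varepsilon_i^\dagger,$$

and mark everything computed from this sample by $\dagger$. Given the design, $R_n^\dagger$ has the law of $R_n$ and is independent of the data. Let $\lambda=(\log n)^{-4}$.

**Theorem 3.1** *Assume model (2.1) or (2.2) with A.1–5. There is a random increasing affine map $A$, whose coefficients differ from those of the identity by $O_p(N^{-1/2})$, with the following properties.*

**(i)** *For each $\epsilon>0$ and $\eta=\epsilon/\sqrt n$, w.h.p. and for all $y$,*

$$\sqrt n\{\hat F_n^\dagger(y\ominus\eta)-F(y\oplus\eta)\}-\lambda\ \le\ R_n^*(A^{-1}y)\ \le\ \sqrt n\{\hat F_n^\dagger(y\oplus\eta)-F(y\ominus\eta)\}+\lambda .$$

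**(ii)** *Under (2.3), $\sup_y|R_n^*(A^{-1}y)-R_n^\dagger(y)|=o_p(1)$.*

Near an atom the gap between the two bounds in (i) can be large. It is nevertheless negligible for the distribution of the supremum. This is our main theorem. We write $d_L$ for the Lévy distance.

**Theorem 3.2** *Assume model (2.1) or (2.2) with A.1–5.*

**(i)** *$d_L(J_n^*,J_n)=o_p(1)$, uniformly over all $(m,\sigma,F)$ satisfying A.1–2.*

**(ii)** *If $F$ is fixed and has an atom or a corner, then $\|J_n^*-J_n\|=o_p(1)$, and the largest jump of $J_n$ is $o_p(1)$.*

Comparing the quantiles of $J_n^*$ and $J_n$ gives the following.

**Corollary 3.3** *Under A.1–5, for each $\epsilon>0$ and uniformly in $(m,\sigma,F)$,*

$$P(T_n\le c^*_{n,\alpha}+\epsilon)\ge\alpha-o(1),\qquad P(T_n\le c^*_{n,\alpha}-\epsilon)\le\alpha+o(1).$$

*For fixed $F$ with an atom or a corner, $P(T_n\le c^*_{n,\alpha})\to\alpha$.*

The known schemes do not have this property, and the pilot alone does not provide it.

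**Proposition 3.4** *Assume model (2.1) with A.3–4, uniform design, $m\equiv0$ and centred standard exponential errors. Then $T_n-c^*_{n,\alpha}\to\infty$ in probability, so that the coverage tends to zero, for each of the following schemes.*

**(a)** *The smooth or classical residual bootstrap $Y_i^*=\hat m(X_i)+e_i^*+a_nZ_i$. Here the $e_i^*$ are drawn from all $n$ centred residuals $\hat\varepsilon_i$, $0\le a_n\to0$, the $Z_i$ are i.i.d. and centred with finite sixth moment, and $\tilde F_n$ is the law of $e_i^*+a_nZ_i$. Either local linear or Nadaraya–Watson weights may be used.*

**(b)** *Steps 1–3 above with $N=n$.*

**Remark 3.5** Theorem 3.2 calibrates the usual statistic and does not make it smaller. By Proposition 2.1, a correct band for an irregular $F$ is wider than $n^{-1/2}$, and it does not shrink if $F$ has an atom. The results are asymptotic. We claim no rate of convergence and report no simulations.

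## 4 Application to testing problems

In this section $J_n$, $J_n^*$ and $c^*_{n,\alpha}$ refer to the test statistic $T_n$ at hand. A test rejects if $T_n>c^*_{n,1-\alpha}+\epsilon$, for an arbitrarily small fixed $\epsilon>0$. Its asymptotic level is at most $\alpha$ if $d_L(J_n^*,J_n)=o_p(1)$ under the null hypothesis.

### 4.1 Goodness-of-fit tests for the regression function

Let $q$ be a vector of linearly independent, twice continuously differentiable functions on $[0,1]$. Consider $H_0:m=\vartheta^Tq$ for some $\vartheta$. Let $\hat\vartheta$ be the least squares estimator and $\hat F_{0n}$ the empirical distribution function of $(Y_i-\hat\vartheta^Tq(X_i))/\hat\sigma(X_i)$. Following Van Keilegom, González Manteiga and Sánchez Sellero (2008), take $T_n=\sqrt n\|\hat F_n-\hat F_{0n}\|$. In step 3, replace $\check m$ by $\hat\vartheta^Tq$.

**Theorem 4.1** *Assume A.1–5 and (2.3). Under $H_0$, $d_L(J_n^*,J_n)=o_p(1)$. Under each fixed alternative the power tends to one.*

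By contrast, in the example of Proposition 3.4 with $q\equiv1$, the test with smooth or classical bootstrap errors rejects the true hypothesis with probability tending to one. This is shown in the proof of that proposition.

### 4.2 Two-sample problems

Take two independent samples of size $n$, both from (2.1) or both from (2.2). Their designs, regression functions, scale functions and bandwidths may differ. To test $H_0:F_1=F_2$ for the error laws, use $T_n=\sqrt n\|\hat F_{1n}-\hat F_{2n}\|$ [compare Pardo-Fernández (2007)]. Draw the bootstrap errors of both samples from the same window of the first sample.

**Theorem 4.2** *Assume A.1–5 for both samples. Under $H_0$, $d_L(J_n^*,J_n)=o_p(1)$, without condition (2.3). Under each fixed alternative with continuous $F_1$ the power tends to one.*

## 5 Auxiliary results

The letters $C$ and $c$ denote positive constants that may change from line to line, and $n$ is large. By A.4 there is $\rho>0$ with $1/h\le n^{1/3-2\rho}$. Put

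$$\tau=(nh)^{-1/2},\quad\beta=\tau\sqrt{\log n},\quad D=n^{1/3-\rho},\quad\Pi=h^{-1/2}\log^3n,\quad r=n^{-2/3}\log^2n,\quad\eta_0=\lambda/\sqrt n .$$

Then $h^2+\beta^2=o(n^{-1/2})$, and

$$\frac Dn+\Big(\frac{\sqrt r\,D}{n}\Big)^{1/2}+\Big(\frac{\beta D}{n}\Big)^{1/2}+r\Pi+\sqrt{r\beta}+\frac1{\Pi\sqrt n}=o(\eta_0).\tag{5.1}$$

### 5.1 Regression estimation

For $b\in\{g,h\}$, w.h.p. every interval of length $2b$ contains at most $Cnb$ design points, and

$$X_j-X_i\le C\,\frac{j-i+\log n}{n}\quad(i<j),\qquad\|w_j^{(k)}\|\le\frac{C_k}{nb^{1+k}}\quad(k\ge0).\tag{5.2}$$

The statements about design points are binomial tail bounds. The bound on the weights follows by differentiation, because $\Sigma(x)^{-1}$ is uniformly bounded w.h.p. [see Müller et al. (2004), section 4]. From now on we condition on such a design.

**Lemma 5.1** *Let $b\in\{g,h\}$. Let $c_j$ be non-random functions on $[0,1]$ with $|c_j|\le C/(nb)$, $\sum_j|c_j|\le C$ and Lipschitz constants at most $n^C$. Let $\xi_j$ be independent and centred, with $E\xi_j^2\le v^2$ and $E\xi_j^6\le C$. Then*

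$$\Big\|\sum_jc_j\xi_j\Big\|=O_p\big(v\sqrt{\log n/(nb)}\big)+o_p(n^{-1/2}).$$

**Proof.** W.h.p., truncation at $n^{1/6}\log n$ changes none of the $\xi_j$. It changes their means by $O(n^{-5/6})$. Bernstein's inequality on a grid of polynomial size bounds the centred truncated sum by a multiple of $v\sqrt{\log n/(nb)}+n^{1/6}\log^2n/(nb)$. Finally, $nb\ge n^{2/3+2\rho}$. □

Let $\zeta(y)=(y,0)$ in model (2.1) and $\zeta(y)=(y,(y^2-1)/2)$ in model (2.2). Define

$$\theta=\Big(\frac{\hat m-m}{\sigma},\ \frac{\hat\sigma}{\sigma}-1\Big),\qquad L=\sum_jw_j\,\zeta(\varepsilon_j),$$

and let $\check\theta$ be the analogue of $\theta$ for the pilot. A *direction* is any unit vector in model (2.2), and one of $(\pm1,0)$ in model (2.1).

**Lemma 5.2** *Assume A.1–4.*

**(i)** *$\|\check\theta\|=O_p(g^2)$ and $\|\check\theta'\|=O_p(g)$. The functions $\check m$, $\check\sigma$, their first two derivatives and $1/\check\sigma$ are $O_p(1)$ in supremum norm.*

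**(ii)** *$\|\theta-L\|=o_p(n^{-1/2})$, and $\|L^{(k)}\|=O_p(\beta h^{-k})$ for each $k\ge0$.*

**(iii)** *There is $c_1>0$ with $P(e\cdot L(x)\ge c_1\tau)\ge1/4$ for all $x$ and all directions $e$. For each direction, w.h.p. at least a fifth of the values $e\cdot L(X_i)$ are at least $c_1\tau$.*

*Parts (i) and (ii) do not use the lower bounds $1/M$ in A.2.*

**Proof.** The weights reproduce linear functions. Subtracting the tangent at $x$ from a twice differentiable $f$ therefore gives

$$\Big|\sum_jw_j^{(k)}(x)f(X_j)-f^{(k)}(x)\Big|\le Cb^{2-k}\|f''\|,\qquad k=0,1,2 .$$

Apply this to $m$ and $m^2+\sigma^2$. Apply Lemma 5.1, with $c_j=b^kw_j^{(k)}$, to the centred versions of $Y_j$ and $Y_j^2$. Since $\log n/(ng)=g^4$, part (i) follows. Lemma 5.1 also gives the bounds on $L^{(k)}$.

For the expansion, write

$$\hat\sigma^2(x)=\sum_jw_j(x)(Y_j-m(x))^2-(\hat m(x)-m(x))^2$$

and insert $Y_j-m(x)=\sigma(X_j)\varepsilon_j+m(X_j)-m(x)$, here and in $\hat m(x)-m(x)$. The non-random errors are $O(h^2)$. Each centred sum containing a factor $m(X_j)-m(x)$ or $\sigma(X_j)-\sigma(x)$ is $O_p(h\beta)$ by Lemma 5.1. After taking the square root we get $\|\theta-L\|=O_p(h^2+\beta^2)$.

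For (iii), $\sum_jw_j=1$ implies $\sum_jw_j^2\ge c\tau^2$. By A.2 the variance of $e\cdot L(x)$ is thus at least $c\tau^2$. The third absolute moments of its summands add up to $O(\tau^4)$, so the Berry–Esseen theorem gives the first claim. Values of $L$ at distance more than $2h$ are independent. Hence the fraction in the second claim has variance $O(h)$. □

For $y_1<y_2$ we have $|\zeta(y_2)-\zeta(y_1)|^2\le C\int_{y_1}^{y_2}(1+|y|^3)\,dy$. So for any two distribution functions,

$$E\big|\zeta(F_1^{-1}(U_1))-\zeta(F_2^{-1}(U_1))\big|^2\le C\int(1+|y|^3)\,|F_1(y)-F_2(y)|\,dy.\tag{5.3}$$

### 5.2 Empirical processes with perturbed arguments

For $a=(a_1,a_2)$ let $\phi_a(y)=a_1+(1+a_2)y$. Then $\varepsilon_i=\phi_{\theta(X_i)}(\hat\varepsilon_i)$.

We use the coordinate $z=y$ in model (2.1) and $z=\operatorname{arsinh}y$ in model (2.2), in which $\oplus$ is addition. Distribution functions and affine maps are regarded as functions of $z$ without change of notation. The errors, $\zeta$ and (5.3) stay on the original scale.

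In model (2.1) the maps $\phi_a$ are translations, and we put $e(z)=(1,0)$. In model (2.2), $\nabla_a\phi_a(z)=(1,\sinh z)/\cosh\phi_a(z)$. This gradient and its first derivatives in $(a,z)$ are bounded for $|a|\le1/2$, and at $a=0$ it is a unit vector $e(z)$. In both models, for $|a|,|a'|\le1/2$ and uniformly in $z$,

$$\begin{gathered}|\phi_a(z)-\phi_{a'}(z)-e(z)\cdot(a-a')|\le C(|a|+|a'|)\,|a-a'|,\\ |\partial_z\phi_a(z)-1|\le C|a|,\qquad|\phi_a(\phi_{a'}(z))-\phi_{a'}(\phi_a(z))|\le C|a||a'|.\end{gathered}\tag{5.4}$$

For $u\in[0,1]^n$ let $\mathbb G(u)=n^{-1}\sum_i(I\{U_i\le u_i\}-u_i)$. Write $|u|_1=n^{-1}\sum_i|u_i|$.

**Lemma 5.3** **(i)** *There is a non-random set $\mathcal N$ of functions $\omega:[0,1]\to\mathbb R^2$, with $\|\omega\|\le1/2$ and $\log\#\mathcal N\le D$, with the following property. Every random function $L$ with $\|L^{(k)}\|=O_p(\beta h^{-k})$ for all $k\ge0$ is w.h.p. within $C/n$ of $\mathcal N$.*

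**(ii)** *Let $\mathcal N$ be any non-random set of functions with $\|\omega\|\le1/2$ and $\log\#\mathcal N=O(D)$. Let $G_1,G_2:\mathbb R\to[0,1]$ be non-decreasing and independent of the $U_i$. Let $\mathcal V$ consist of the constant vectors in $[0,1]^n$ and all vectors $(G_l(\phi_{\omega(X_i)}(z)))_{i\le n}$ with $l\in\{1,2\}$, $\omega\in\mathcal N$, $z\in\mathbb R$. Then w.h.p.*

$$|\mathbb G(u)-\mathbb G(u')|\le C\big(\sqrt{|u-u'|_1D/n}+D/n\big)\qquad\text{for all }u,u'\in\mathcal V.\tag{5.5}$$

**Proof.** (i) Fix an integer $k>1/\rho$ and cut $[0,1]$ into $\lceil n^{1/k}/h\rceil$ equal cells. On the cell starting at $x_0$, take the Taylor polynomial of $L$ of degree $k-1$ in $(x-x_0)/h$. The remainder is $O_p(\beta/n)$, and w.h.p. all coefficients lie in $[-1,1]$. Round them to multiples of $1/n$. The logarithm of the number of possible results is $O(n^{1/k}h^{-1}\log n)=o(D)$.

(ii) The set $\mathcal V$ is a union of $2\#\mathcal N+1$ chains in the coordinatewise order. Rounding all coordinates down, or all up, to multiples of $1/n$ leaves at most $n^2+1$ vectors in each chain. The two roundings $u^-$, $u^+$ of $u$ satisfy $\mathbb G(u^-)-1/n\le\mathbb G(u)\le\mathbb G(u^+)+1/n$. The variance of $\mathbb G(u)-\mathbb G(u')$ is at most $|u-u'|_1/n$. Now apply Bernstein's inequality to the $e^{O(D)}$ pairs of rounded vectors. □

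On the constant vectors, $\mathbb G$ is uniformly $O_p(n^{-1/2})$.

### 5.3 Exchanging vertical for horizontal errors

The next lemma is deterministic and holds for every distribution function.

**Lemma 5.4** *Let $t>0$, $\ell\in\mathbb N$ and $z',x_1,\dots,x_Q\in\mathbb R$. Suppose that $|x_i-x_j|\le t$ for $|i-j|\le\ell$, that $\min_ix_i<z'-t$, and that $\max_ix_i>z'+t$. Then*

$$\frac\ell Q\sum_i|F(x_i)-F(z')|\le\min\Big\{\sum_i\big(F(x_i+t)-F(x_i)\big),\ \sum_i\big(F(x_i)-F(x_i-t)\big)\Big\}.$$

**Proof.** The hypotheses imply $\ell\le Q$. The sum on the left and the first sum on the right are the integrals, with respect to $dF(w)$, of

$$n_1(w)=\#\{i:x_i\wedge z'<w\le x_i\vee z'\}\quad\text{and}\quad n_2(w)=\#\{i:w-t\le x_i<w\}.$$

Suppose $n_1(w)>0$. Then some $x_j$ is at least $w$.

If some $x_i$ is less than $w-t$, take such a pair $i,j$ with $|i-j|$ minimal. Then $|i-j|>\ell$, and all values with index strictly between $i$ and $j$ lie in $[w-t,w)$. Thus $n_2(w)\ge\ell\ge\ell\,n_1(w)/Q$.

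If no $x_i$ is less than $w-t$, then $w<z'$ and $n_2(w)=n_1(w)$.

This proves the first bound. The second follows in the same way with the interval $[w,w+t)$. □

Let $\Lambda$ be a distribution function on $[0,1]$ with $\Lambda(0)=0$, independent of the $U_i$. Put $B(u)=\Lambda(u)-u$ and suppose that w.h.p.

$$|B(u)-B(u')|\le\sqrt{r|u-u'|}+r\qquad\text{for all }u,u'\in[0,1].\tag{5.6}$$

Define

$$H_\Lambda(z)=\frac1n\sum_iI\big\{U_i\le\Lambda\big(F(\phi_{\theta^\dagger(X_i)}(z))\big)\big\}.$$

When $\Lambda$ is the identity this is $\hat F_n^\dagger$, which we abbreviate to $H$.

**Lemma 5.5** *Assume A.1–4 and (5.6). Let $0<\epsilon\le1$ and $\eta=\epsilon/\sqrt n$. W.h.p., (i) and (ii) hold for all $z,z'$ with $|z-z'|\le n^{-1/2}$.*

**(i)** $H(z-\eta)-\eta_0\le H_\Lambda(z)-B(F(z'))\le H(z+\eta)+\eta_0$.

**(ii)** *For both signs, $\pm\{H(z\pm\eta)-F(z')\}\ge\pm(1+1/\Pi)\{H(z)-F(z')\}-\eta_0$.*

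**(iii)** *Under (2.3), w.h.p. $|H_\Lambda(z\pm\eta)-H(z)-B(F(z))|\le C\eta$ for all $z$. This remains true if, in $H$ and $H_\Lambda$, $\theta^\dagger$ is replaced by any random function of norm $O_p(\beta)$ that is within $o_p(n^{-1/2})$ of a set as in Lemma 5.3 (ii).*

**Proof.** Choose $\omega\in\mathcal N$ within $C/n$ of $L^\dagger$. Define $H^\omega$ and $H_\Lambda^\omega$ with $\omega$ in place of $\theta^\dagger$. By Lemma 5.2 and (5.4), w.h.p.

$$H_\Lambda^\omega(z-\eta)\le H_\Lambda(z)\le H_\Lambda^\omega(z+\eta),\tag{5.7}$$

and likewise for $H$. As $\epsilon$ is arbitrary, it suffices to prove the claims for $\omega$ and $|z-z'|\le2n^{-1/2}$. Put

$$x_i=\phi_{\omega(X_i)}(z),\qquad u_i(z)=F(x_i),\qquad\mu=\frac1n\sum_i|u_i(z)-F(z')|.$$

By (5.4), $x_i=z+e(z)\cdot L^\dagger(X_i)+o_p(n^{-1/2})$ uniformly in $i$ and $z$.

*Step 1: oscillation.* Let $\ell=\lceil nh^{3/2}(\log n)^{-3/4}\rceil$. For $|i-j|\le\ell$, Lemma 5.2 and (5.2) give

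$$|x_i-x_j|=O_p\big(\beta\ell/(nh)\big)+o_p(n^{-1/2})=o_p(n^{-1/2}).$$

Split the indices into consecutive groups with sizes between $Q=\lceil nh\log^2n\rceil$ and $2Q$. Each group contains $c\log^2n$ design points at mutual distances above $2h$. By Lemma 5.2 (iii), the probability that $e\cdot L^\dagger<c_1\tau$ on a whole group is at most $(3/4)^{c\log^2n}$. Take a union bound over the groups and over a $1/n$-net of directions. It follows that w.h.p., for every $z$, every group has

$$\max x_i>z+c_1\tau/2\quad\text{and}\quad\min x_i<z-c_1\tau/2 .$$

Since $\tau\sqrt n\to\infty$, Lemma 5.4 applies to each group with $t=\eta/2$. We also have $\partial_z\phi_{\omega(X_i)}\ge1/2$ and $2Q/\ell\le\Pi/4$. Summing over the groups yields

$$|u(z\pm\eta)-u(z)|_1\ge4\mu/\Pi.$$

The right side of (5.5) is at most $|u-u'|_1/2+CD/n$. Hence

$$|H^\omega(z\pm\eta)-H^\omega(z)|\ge2\mu/\Pi-o(\eta_0).\tag{5.8}$$

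*Step 2: the vertical error.* Use (5.5) with $G_1=F$ and $G_2=\Lambda\circ F$. Since $\|B\|\le2\sqrt r$, (5.1) shows that

$$H_\Lambda^\omega(z)-H^\omega(z)=\frac1n\sum_iB(u_i(z))+o(\eta_0).$$

By (5.6), Jensen's inequality and $\sqrt{r\mu}\le\mu/\Pi+r\Pi$,

$$|H_\Lambda^\omega(z)-H^\omega(z)-B(F(z'))|\le\sqrt{r\mu}+o(\eta_0)\le\mu/\Pi+o(\eta_0).\tag{5.9}$$

Together, (5.8) and (5.9) give (i).

Comparing $u(z)$ with the constant vector $F(z')$ in (5.5) gives $|H^\omega(z)-F(z')|\le2\mu+O_p(n^{-1/2})$. With (5.8) and (5.1) this proves (ii).

Under (2.3) we have $\mu=O_p(\beta)$, so the left side of (5.9) is $o_p(\eta_0)$. By (5.5), the increments of $H^\omega$ over intervals of length $4\eta$ are at most $C\eta$. With (5.7) this gives (iii). Step 1 is not used here, which justifies the last sentence of (iii). □

## 6 Proofs of the main results

**Proof of Proposition 2.1.** We work with the copy $H$. Let $z_0$ be the atom or corner and put $l_i=e(z_0)\cdot L^\dagger(X_i)$. By (5.7) and (5.5), $H(z_0)$ lies between the two values $n^{-1}\sum_iF(z_0+l_i\pm n^{-1/2})$, up to an error that is $o_p(1)$ in general and $O_p(n^{-1/2})$ at a corner.

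We have $\max_i|l_i|=o_p(1)$, and w.h.p. a fifth of the $l_i$ are at most $-c_1\tau$. For an atom of mass $p$ this gives $H(z_0)-F(z_0)\le-p/5+o_p(1)$.

At a corner with one-sided derivatives $f_\pm$,

$$F(z_0+x)-F(z_0)=\tfrac12(f_++f_-)x+\tfrac12(f_+-f_-)|x|+o(|x|).$$

The mean of the $l_i$ is $O_p(n^{-1/2})$, because $\sum_i|w_j(X_i)|\le C$. The mean of the $|l_i|$ is $O_p(\tau)$ and is w.h.p. at least $c_1\tau/5$. So $|H(z_0)-F(z_0)|\ge c\tau$ w.h.p. □

**Proof of Theorem 3.1.** We may assume $\epsilon\le1/2$. All bounds are uniform in $W$, so we condition on it. Write $\varepsilon_i=F^{-1}(V_i)$ with independent uniform $V_i$, and let $\Lambda$ be the empirical distribution function of the $V_i$, $i\in W$. Bernstein's inequality for the intervals with endpoints in $\mathbb Z/n$ gives (5.6).

Let $\bar\varepsilon$ and $s$ be the mean and standard deviation of the $\varepsilon_i$, $i\in W$, with $s=1$ in model (2.1). Define $A(y)=\bar\varepsilon+sy$.

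*Step 1: the resampling distribution.* Fix $i_0\in W$ and put $e_i=\phi_{\check\theta(X_{i_0})}(\check\varepsilon_i)$ for $i\in W$. On the window, $\check\theta$ varies by $O_p(gN/n)=o_p(n^{-1/2})$. Hence

$$|e_i-\varepsilon_i|\le o_p(n^{-1/2})(1+|\varepsilon_i|)$$

uniformly in $i\in W$, without the last factor in model (2.1). The mean and standard deviation of the $e_i$ therefore differ from those of the $\varepsilon_i$ by $o_p(n^{-1/2})$. Standardising the $e_i$ gives exactly the $\tilde\varepsilon_i$. So on the $z$-scale $A\tilde\varepsilon_i$ and $\varepsilon_i$ differ by $o_p(n^{-1/2})$, uniformly in $i\in W$. For each $\epsilon$, w.h.p.,

$$\Lambda(F(z-\eta))\le\tilde F_n(A^{-1}z)\le\Lambda(F(z+\eta))\qquad\text{for all }z.\tag{6.1}$$

*Step 2: the bootstrap estimators.* Define $\theta^*$ and $L^*$ from the bootstrap sample, with $\check m$ and $\check\sigma$ as the true functions. The law $\tilde F_n$ is centred, has variance one in model (2.2), and has twelfth moment $O_p(1)$. By Lemma 5.2 (i), outside an event of arbitrarily small probability, Lemma 5.2 (ii) applies conditionally with a larger $M$. Thus $\|\theta^*-L^*\|=o_p(n^{-1/2})$.

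Given the data, the variables $\zeta(\varepsilon_j^*)-\zeta(\varepsilon_j^\dagger)$ are independent and centred. To bound their second moment $v^2$, let $F_W=\Lambda\circ F$. By Step 1,

$$|\tilde F_n^{-1}-F_W^{-1}|\le O_p(N^{-1/2})(1+|F_W^{-1}|),$$

which contributes $O_p(1/N)$ to $v^2$. By A.2,

$$E\int(1+|y|^3)|F_W-F|\,dy\le N^{-1/2}\int(1+|y|^3)\sqrt{F(1-F)}\,dy\le CN^{-1/2}.$$

So (5.3) gives $v^2=O_p(n^{-1/3})$. Since $n^{-1/6}\beta=o(n^{-1/2})$, Lemma 5.1 applied to $L^*-L^\dagger$ yields

$$\|\theta^*-\theta^\dagger\|=o_p(n^{-1/2}).\tag{6.2}$$

*Step 3: the processes.* We have

$$\hat F_n^*(z)=\frac1n\sum_iI\{U_i\le\tilde F_n(\phi_{\theta^*(X_i)}(z))\}.$$

By (5.4), (6.2) and $\beta N^{-1/2}=o(n^{-1/2})$, the maps $A\circ\phi_{\theta^*(X_i)}\circ A^{-1}$ and $\phi_{\theta^\dagger(X_i)}$ differ uniformly by $o_p(n^{-1/2})$. Hence (6.1), used with $\epsilon/4$, gives w.h.p.

$$H_\Lambda(z-\eta)\le\hat F_n^*(A^{-1}z)\le H_\Lambda(z+\eta).\tag{6.3}$$

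By Lemma 5.5 (i), for $|z'-z|\le\eta$,

$$H(z-2\eta)-\eta_0\le\hat F_n^*(A^{-1}z)-B(F(z'))\le H(z+2\eta)+\eta_0.\tag{6.4}$$

Take $z'=z-\eta$ in the upper bound and $z'=z+\eta$ in the lower bound, and subtract (6.1). The terms $B(F(z'))$ cancel. Since $\epsilon$ is arbitrary, (i) follows.

Under (2.3), (6.3) and Lemma 5.5 (iii) show that $\hat F_n^*(A^{-1}z)$ is within $C\eta$ of $H(z)+B(F(z))$. By (6.1) and (5.6), $\tilde F_n(A^{-1}z)$ is within $C\eta$ of $F(z)+B(F(z))$. This proves (ii). □

**Proof of Theorem 3.2.** For each sign and each half-line $\mathcal Z\in\{(-\infty,0],(0,\infty)\}$ put

$$S(s)=\sqrt n\,\sup_{z\in\mathcal Z}\pm\{H(z\pm s/\sqrt n)-F(z)\}.$$

Let $T(s)$ be the maximum of these four non-decreasing functions. Then $T(0)=T_n^\dagger$, and $T(\cdot)$ is independent of the original errors. Fix $0<t\le1$. By Theorem 3.1 (i), w.h.p.

$$T(-t/8)-\lambda\le T_n^*\le T(t/8)+\lambda.\tag{6.5}$$

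By Markov's inequality, the conditional probability given the data that (6.5) fails is $o_p(1)$. It remains to show that the two bounds have nearly the same law. We treat $S$ with the plus sign. For the minus sign the perturbation below is reversed.

*Step 1: a contiguous perturbation.* In model (2.1) let $\gamma=(1,0)$. In model (2.2) let $\gamma=(1,1)$ for the positive and $\gamma=(1,-1)$ for the negative half-line. Then $e(z)\cdot\gamma\ge1$ on $\mathcal Z$. Choose a function $\psi$ with

$$\|\psi\|\le C,\qquad E\psi(\varepsilon_1)=0,\qquad E\psi(\varepsilon_1)\zeta(\varepsilon_1)=\gamma.$$

By A.2, a linear combination of the components of $\zeta$, truncated at a level depending only on $M$ and then centred, will do.

Let $dF_t=(1+t\psi/\sqrt n)\,dF$. Then $F_t=\Lambda_t\circ F$, where

$$\Lambda_t(u)=u+\frac t{\sqrt n}\int_0^u\psi(F^{-1}(u'))\,du'$$

satisfies (5.6). Let $\hat F^t$, $\theta^t$ and $L^t$ be computed from the responses $m(X_i)+\sigma(X_i)F_t^{-1}(U_i)$. Put $S^t=\sqrt n\sup_{\mathcal Z}(\hat F^t-F)$, and define $S^{-t}$ likewise.

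The chi-square divergence of $F_{\pm t}^{\otimes n}$ from $F^{\otimes n}$ is at most $e^{Ct^2}-1$. Hence

$$\sup_x|P(S^t>x)-P(S^{-t}>x)|\le Ct,\tag{6.6}$$

and the expansion $\|\theta^t-L^t\|=o_p(n^{-1/2})$ holds by contiguity. Also $|F_t-F|\le Cn^{-1/2}\min(F,1-F)$. So (5.3) and Lemma 5.1 give

$$\|\theta^t-\theta^\dagger-t\gamma/\sqrt n\|=o_p(n^{-1/2}).$$

By (5.4), w.h.p. $\hat F^t(z)\ge H_{\Lambda_t}(z+t/(2\sqrt n))$ on $\mathcal Z$, and the reverse inequality holds for $-t$. Let $\kappa\le C$ be such that $|F_{\pm t}-F|\le\kappa t/\sqrt n$ on $\mathcal Z$. Lemma 5.5 (i) gives, w.h.p.,

$$S^t\ge S(t/4)-\kappa t-\lambda,\qquad S^{-t}\le S(-t/4)+\kappa t+\lambda.\tag{6.7}$$

*Step 2: part (i).* By (6.6) and (6.7), for large $n$ and all $u$,

$$P(S(t/8)>u)\le P(S(-t/8)>u-Ct)+Ct .$$

Subtract $P(S(-t/8)>u)$ and average over $u\in[x-\sqrt t,x+\sqrt t]$. This gives, for all $x$,

$$P\big(S(-t/8)\le x-\sqrt t,\ S(t/8)>x+\sqrt t\big)\le C\sqrt t .$$

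A union bound gives the same inequality for $T$. So the laws of $T(-t/8)$ and $T(t/8)$ are within Lévy distance $C\sqrt t$. With (6.5) we obtain $d_L(J_n^*,J_n)\le C\sqrt t+o_p(1)$. Let $t\to0$.

*Step 3: part (ii).* If $F$ has an atom, keep $\psi$ as above. Otherwise $F$ is continuous and centred, so $1,y,y^2$ are linearly independent under $F$ on the complement of $\mathcal Z$. We can then choose a bounded $\psi$ that vanishes on $\mathcal Z$, and take $\kappa=0$.

Put $x_n=\Pi(2\kappa t+4\lambda)$. This is $o(\sqrt n)$ in the first case and $o(h^{-1/2})$ in the second. Hence $J_n(x_n)\to0$ by Proposition 2.1.

By Lemma 5.5 (ii), w.h.p.

$$S(t/4)\ge(1+1/\Pi)S(t/8)-\lambda,\qquad S(-t/8)\ge(1+1/\Pi)S(-t/4)-\lambda .$$

Combining this with (6.7) shows that w.h.p., for all $x\ge x_n$,

$$S(t/8)>x-\lambda\ \Longrightarrow\ S^t>x,\qquad\qquad S^{-t}>x\ \Longrightarrow\ S(-t/8)>x+\lambda .$$

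By (6.6) and a union bound,

$$\sup_{x\ge x_n}P\big(T(-t/8)-\lambda\le x<T(t/8)+\lambda\big)\le Ct+o(1).$$

On $[x_n,\infty)$ this bounds the jumps of $J_n$ and, by (6.5), also $|J_n^*-J_n|$ up to $o_p(1)$. Below $x_n$ both distribution functions are at most $Ct+o_p(1)$, by monotonicity. Let $t\to0$. □

**Proof of Proposition 3.4.** Nadaraya–Watson weights also satisfy (5.2). We begin with two approximations.

Let $G$ be a distribution function, independent of the $U_i$, whose increments over intervals of length $t$ are at most $t+O_p(n^{-1/2})$. Let $\Delta$ be a real random function within $O_p(n^{-1/2})$ of one as in Lemma 5.3 (i). Let $\nu$ be the empirical law of the $-\Delta(X_i)$. Monotonicity, (5.5) and (5.1) give, uniformly in $y$,

$$\frac1n\sum_iI\{U_i\le G(y+\Delta(X_i))\}=G*\nu(y)+O_p(n^{-1/2}).\tag{6.8}$$

Next, $F(y)-(y+1)_+$ has a bounded Lipschitz derivative. So for any law $\nu$, with $P_\nu(x)=\int(x-u)_+\,\nu(du)-x_+$,

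$$F*\nu(y)-F(y)=P_\nu(y+1)+O\Big(\Big|\int u\,d\nu\Big|+\int u^2d\nu\Big).\tag{6.9}$$

The function $P_\nu$ increases up to $x=0$, decreases afterwards, and is at least $-|\int u\,d\nu|$. For $\nu=N(0,v)$ it equals $\frac12\int_0^v\varphi_s(x)\,ds$, where $\varphi_s$ is the $N(0,s)$ density.

(a) Let $\nu$ and $\nu^*$ belong to $\Delta=\hat m=\sum_jw_j\varepsilon_j$ and to

$$\Delta^*=\hat m^*-\hat m=\sum_jw_j\varepsilon_j^*+\sum_j\bar w_j\varepsilon_j,\qquad\bar w_j(x)=\sum_lw_l(x)w_j(X_l)-w_j(x).$$

For the uniform design, uniformly on $[2h,1-2h]$ and in probability,

$$nh\sum_jw_j^2\to v_0=\int K^2,\qquad nh\sum_j\bar w_j^2\to v_1=\int(K*K-K)^2.$$

Consider the characteristic functions of $\nu$ and $\nu^*$ after scaling by $1/\tau$. Their expectations converge by Lyapunov's theorem. Their variances are $O(h)$, because terms more than $4h$ apart are independent. For $\nu^*$ this argument is used twice: first given the data, with $\operatorname{Var}^*(\varepsilon_1^*)\to1$, and then for $\sum_j\bar w_j\varepsilon_j$.

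Thus the scaled laws converge in probability to $N(0,v_0)$ and $N(0,v_0+v_1)$. Their second moments are $O_p(1)$, so they also converge in the first Wasserstein distance. By (6.8) and (6.9),

$$\sqrt h\,T_n\to\sqrt{v_0/(2\pi)}\quad\text{in probability.}$$

The law $\tilde F_n$ is the convolution of $\hat F_n=F*\nu+O_p(n^{-1/2})$ with a probability measure. Hence (6.8) applies to $G=\tilde F_n$. Convolution does not increase the supremum norm, so

$$\sqrt h\,T_n^*\le\frac{\|F*\nu*\nu^*-F*\nu\|}{\tau}+o_p(1)=\frac{\sqrt{2v_0+v_1}-\sqrt{v_0}}{\sqrt{2\pi}}+o_p(1).$$

Since $\int(K*K)^2\le v_0$ and $\int(K*K)K>0$, we have $v_1<2v_0$. The last constant is therefore smaller than $\sqrt{v_0/(2\pi)}$, which proves (a).

For the test mentioned after Theorem 4.1, $\hat F_{0n}=F+O_p(n^{-1/2})$ and $\hat F_{0n}^*=\tilde F_n+O_p(n^{-1/2})$. The same calculation applies with $v_1=0$.

(b) Let $\check\nu$ and $\nu^\dagger$ belong to $\check m$ and $\hat m^\dagger$. The centred pilot residuals are uniformly within $O_p(g^2)$ of the errors, so the proof of (6.2) remains valid. By (6.8) and (6.9),

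$$T_n^\dagger=\sqrt n\,P_{\nu^\dagger}(0)+O_p(1),\qquad T_n^*\le\sqrt n\,\sup_x\,(P_{\nu^\dagger}*\check\nu)(x)+O_p(1).$$

By Lemma 5.2 (iii), w.h.p. $P_{\nu^\dagger}(x)\le P_{\nu^\dagger}(0)-\frac15\min(|x|,c_1\tau)$. As in (a), $\check\nu$ scaled by $\sqrt{ng}$ converges to $N(0,v_0)$. It follows that w.h.p. $T_n^*\le T_n^\dagger-cg^{-1/2}$.

The variance of $\sqrt n\,P_{\nu^\dagger}(0)=n^{-1/2}\sum_i\hat m^\dagger(X_i)_+$ is $O(nh\tau^2)=O(1)$. So $T_n$ and $T_n^\dagger$ lie within $O_p(1)$ of one constant depending only on the design. This proves (b). □

**Proof of Theorem 4.1.** Assume $H_0$. The proof of Theorem 3.1 is unchanged when $\hat\vartheta^Tq$ replaces $\check m$.

For the parametric residuals, the first component of $\theta^\dagger$ is replaced by $q^T(\hat\vartheta^\dagger-\vartheta)/\sigma$, and that of $\theta^*$ by $q^T(\hat\vartheta^*-\hat\vartheta)/\check\sigma$. Both parameter errors are $O_p(n^{-1/2})$. Their difference is the inverse Gram matrix applied to

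$$\frac1n\sum_jq(X_j)\{\check\sigma(X_j)\varepsilon_j^*-\sigma(X_j)\varepsilon_j^\dagger\}.$$

This sum has conditional mean zero and conditional variance $o_p(1/n)$. So (6.2) and (6.3) hold for the parametric residuals as well. Adding a grid for $\hat\vartheta^\dagger-\vartheta$ increases $\log\#\mathcal N$ by $O(\log n)$, so Lemma 5.5 (iii) applies to both kinds of residuals. The common term $B(F(z))$ cancels in the difference, and $T_n^*=T_n^\dagger+o_p(1)$.

Under a fixed alternative, both bootstrap distribution functions converge to the continuous $F$, so $T_n^*=o_p(\sqrt n)$. The function $\hat F_{0n}$ converges to the law of $\varepsilon_1+(m-\vartheta_0^Tq)(X)/\sigma(X)$, where $\vartheta_0$ is the limit of $\hat\vartheta$ and $X$ is an independent design point. This law has a larger second moment than $F$. Hence $T_n\ge c\sqrt n$ w.h.p. □

**Proof of Theorem 4.2.** Under $H_0$, (6.4) holds for both samples with the same $A$ and $B$. Take $z'=z$ and subtract, so that $B(F(z))$ cancels. This gives (6.5), where in the definition of $S$ we now take $H=\hat F_{1n}^\dagger$ and replace $F$ by $\hat F_{2n}^\dagger$. Make the same replacement in $S^{\pm t}$ and perturb only the first sample. The second sample is independent of it, so (6.6), (6.7) and Step 2 of the proof of Theorem 3.2 hold as before.

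Under a fixed alternative with continuous $F_1$, both bootstrap distribution functions converge uniformly to $F_1$, so $T_n^*=o_p(\sqrt n)$. Evaluating at a common continuity point where $F_1$ and $F_2$ differ gives $T_n\ge c\sqrt n$ w.h.p. □

## References

M. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

P. J. Bickel and D. A. Freedman (1981). *Some asymptotic theory for the bootstrap.* Ann. Statist. 9, 1196–1217.

S. G. Bobkov and C. Houdré (1997). *Isoperimetric constants for product probability measures.* Ann. Probab. 25, 184–205.

S. Chatterjee (2019). *A general method for lower bounds on fluctuations of random variables.* Ann. Probab. 47, 2140–2171.

H. Drees, N. Neumeyer and L. Selk (2019). *Estimation and hypotheses testing in boundary regression models.* Bernoulli 25, 424–463.

L. Dümbgen (1993). *On nondifferentiable functions and the bootstrap.* Probab. Theory Related Fields 95, 125–140.

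W. Härdle and J. S. Marron (1991). *Bootstrap simultaneous error bars for nonparametric regression.* Ann. Statist. 19, 778–796.

A. Kleiner, A. Talwalkar, P. Sarkar and M. I. Jordan (2014). *A scalable bootstrap for massive data.* J. Roy. Statist. Soc. B 76, 795–816.

H. L. Koul and S. N. Lahiri (1994). *On bootstrapping M-estimated residual processes in multiple linear regression models.* J. Multivariate Anal. 49, 255–265.

U. U. Müller, A. Schick and W. Wefelmeyer (2004). *Estimating the error distribution function in nonparametric regression.* Technical report, arXiv:1810.01645.

U. U. Müller, A. Schick and W. Wefelmeyer (2009). *Estimating the error distribution function in nonparametric regression with multivariate covariates.* Statist. Probab. Lett. 79, 957–964.

N. Neumeyer (2009). *Smooth residual bootstrap for empirical processes of non-parametric regression residuals.* Scand. J. Statist. 36, 204–228. Cited in the version of Preprint 2006-07, Universität Hamburg.

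N. Neumeyer and I. Van Keilegom (2019). *Bootstrap of residual processes in regression: to smooth or not to smooth?* Biometrika 106, 385–400.

J. C. Pardo-Fernández (2007). *Comparison of error distributions in nonparametric regression.* Statist. Probab. Lett. 77, 350–356.

S. Sengupta, S. Volgushev and X. Shao (2016). *A subsampled double bootstrap for massive data.* J. Amer. Statist. Assoc. 111, 1222–1232.

S. G. Shi (1991). *Local bootstrap.* Ann. Inst. Statist. Math. 43, 667–676.

I. Van Keilegom, W. González Manteiga and C. Sánchez Sellero (2008). *Goodness-of-fit tests in parametric regression based on the estimation of the error distribution.* TEST 17, 401–415.
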